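\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dp}{D^{+}_{t+,x}}
\newcommand{\Uad}{\mathcal{U}_{ad}}

\begin{document}

\title{A Pathwise Proof of the Stochastic Verification Theorem for
Forward-Backward Controlled Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of L.~Zhang's verification theorem for forward-backward
controlled systems. The setting is the original one: the coefficients are
Lipschitz, every predictable control is admissible, and the viscosity solution
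is semiconcave in space and one-sided Lipschitz in time. The main step is a
pathwise It\^o inequality, obtained by applying It\^o's formula to a moving
average of the paraboloids that touch the solution along the trajectory. This
inequality gives both assertions of the theorem, without dynamic programming
or uniqueness of viscosity solutions. The test function and the square
integrability of the super-differentials assumed in the original statement are
not needed.
\end{abstract}

\section{Introduction}

Nonlinear backward stochastic differential equations (BSDEs) were introduced by
Pardoux and Peng \cite{PP}. When the cost of a control problem is given by such
an equation, the value function solves a Hamilton-Jacobi-Bellman (H-J-B)
equation in the viscosity sense \cite{Peng,WY}. A verification theorem uses a
solution of that equation to certify that a given control is optimal. For
forward stochastic systems and nonsmooth solutions, such a theorem was stated
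by Zhou, Yong and Li \cite{ZYL} and proved, under additional regularity, by
Gozzi, \'Swi\k{e}ch and Zhou \cite{GSZ,GSZe}. Zhang \cite[Theorem 11]{Z}
extended it to forward-backward systems. Later work treats infinite dimensional
systems \cite{SW,CL} and reflected systems \cite{LHW}.

The purpose of this paper is to give a simpler proof of Zhang's theorem.

Let $W$ be a $d$-dimensional Brownian motion on a complete probability space
$(\Omega,\mathcal F,P)$, and let $T>0$. Let $(\mathcal F^s_t)_{t\ge s}$ be the
augmented filtration of the increments of $W$ after time $s$. The words
``adapted'' and ``progressive'' refer to $(\mathcal F^0_t)$ unless we say
otherwise, and for processes ``a.e.'' refers to
$\mathrm{d}t\otimes\mathrm{d}P$. We write $\mathbf S^d$ for the symmetric
$d\times d$ matrices, $^*$ for the transpose, $|\cdot|$ for the Euclidean norm
of a vector or matrix, and $\|\cdot\|_2$ for the norm of $L^2(\Omega)$.

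Let $U$ be a nonempty closed subset of a Euclidean space, and let $\Uad(s,T)$
consist of all $U$-valued $(\mathcal F^s_t)$-predictable processes. For
$(s,y)\in[0,T]\times\R^d$ and $u\in\Uad(s,T)$, the controlled system is
\begin{equation}
\left\{
\begin{aligned}
\mathrm{d}X_t&=b(t,X_t,u_t)\dd t+\sigma(t,X_t,u_t)\dd W_t, & X_s&=y,\\
\mathrm{d}Y_t&=-f(t,X_t,Y_t,Z_t,u_t)\dd t+Z_t\dd W_t, & Y_T&=\Phi(X_T),
\end{aligned}
\right. \tag{1.1}
\end{equation}
where $X$ and $Z$ take values in $\R^d$ and $Y$ is real. We make the
assumptions of \cite{Z}.

\begin{enumerate}
\item[(A1)] The functions $b,\sigma,f$ are continuous in $t$ and $L$-Lipschitz
in the other variables, and $\Phi$ is $L$-Lipschitz.
\item[(A2)] Every predictable control is admissible: (1.1) has a solution for
all $(s,y)$ and all $u\in\Uad(s,T)$.
\end{enumerate}

Condition (A1) is (H1)--(H4) of \cite{Z}. Condition (A2) is not numbered there,
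but it is asserted when the problem is set up, and it is what defines the cost
on all of $\Uad(s,T)$. It follows from (A1) if $U$ is bounded. The cost and the
value function are
\[
J(s,y;u)=Y_s,\qquad V(s,y)=\inf_{u\in\Uad(s,T)}J(s,y;u),
\]
and a control attaining the infimum is called optimal. The H-J-B equation is
\begin{equation}
\partial_tv+\inf_{u\in U}H(t,x,v,Dv,D^2v,u)=0,\qquad v(T,\cdot)=\Phi,
\tag{1.2}
\end{equation}
where, with $b$ and $\sigma$ evaluated at $(t,x,u)$,
\[
H(t,x,r,q,\Theta,u)=\tfrac12\tr(\sigma\sigma^*\Theta)+\ip qb
+f(t,x,r,\sigma^*q,u).
\]

\begin{remark}\label{standard}
We record the standard estimates for (1.1). Put
\[
k(t,u)=|b(t,0,u)|+|\sigma(t,0,u)|^2+|f(t,0,0,0,u)|,\qquad
\kappa(t)=\sup_{u\in U}k(t,u).
\]
Then $\kappa\in L^1(0,T)$, even if $U$ is unbounded. Otherwise there is a
finite Borel function $g$ with $0\le g\le\kappa$ and $\int_0^Tg=\infty$. Let
$u_t$ be the first term of a fixed dense sequence in $U$ with
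$k(t,u_t)>g(t)-1$. Then $\int_0^Tk(t,u_t)\dd t=\infty$, so by (A1) the
integrals in (1.1) cannot all exist, contrary to (A2).

The Lipschitz theory of SDEs and BSDEs \cite[Chapters 3 and 4]{JZ} therefore
applies. The solution of (1.1) is unique in the square integrable class, $Y_s$
is deterministic, and
\begin{equation}
\E\Big[\sup_t|X_t|^j+\sup_t|Y_t|^2+\int_s^T|Z_t|^2\dd t\Big]<\infty
\quad\text{for all }j\ge1. \tag{1.3}
\end{equation}
By the $L^2$ stability estimates and dominated convergence,
$J(s,y;u^j)\to J(s,y;u)$ whenever $u^j\to u$ a.e.
\end{remark}

If $v$ is smooth, verification takes two steps: apply It\^o's formula to
$v(t,X_t)$, and compare the result with the BSDE. For nonsmooth $v$, the proofs
in \cite{GSZ,GSZe,Z,CL} take a longer route. They fix a Lebesgue time and a
sample point, pass to a regular conditional probability, and apply It\^o's
formula to a test function. They then justify the limit of each term, bound the
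difference quotients, and integrate a Dini derivative of $\E v(t,X_t)$. In
\cite{Z} the other half of the theorem, $v\le J$, is taken from the
characterization of $V$ as the unique viscosity solution.

We show that the two-step argument still works once It\^o's formula is replaced
by an inequality, Lemma \ref{ito}. This inequality is proved from the ordinary
It\^o formula and Lebesgue's differentiation theorem, without taking
expectations. Applied to $v$, it shows in a few lines that the candidate
control costs at most $v(s,y)$, which is the part of the theorem argued in
\cite{Z}. Applied to the negative of a sup-convolution of $v$, it also gives
$v\le J$. For this half we quote one more classical result, Alexandrov's
theorem on convex functions.

Several ingredients are borrowed. Averaging over a short time window is in the
spirit of the calculus by regularization of Russo and Vallois \cite{RV}.
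Bouchard and Tan \cite{BT} decompose a concave, time-nonincreasing functional
of a semimartingale into a stochastic integral and a monotone process. What we
need in addition is a bound on the finite variation part by given second order
super-differentials. Lemma \ref{comp} is the usual comparison argument for
BSDEs \cite{EPQ}. The computation with sup-convolutions is standard
\cite[Appendix]{CIL}, and deriving optimality inequalities from regularized
viscosity solutions is the approach of \'Swi\k{e}ch \cite{Sw}.

Section 2 contains the definitions and two elementary facts about
super-differentials. Section 3 proves the It\^o inequality and the verification
theorem. Section 4 states the consequence for feedback controls whose
closed-loop equation has a strong solution.

\section{Super-differentials and Viscosity Solutions}

Let $v\in C([0,T]\times\R^d)$ and $(t,x)\in[0,T)\times\R^d$.

\begin{definition}
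The super-differential $\Dp v(t,x)$ is the set of
$(p,q,\Theta)\in\R\times\R^d\times\mathbf S^d$ such that
\begin{equation}
v(t+h,x+\eta)\le v(t,x)+ph+\ip q\eta+\tfrac12\ip{\Theta\eta}\eta
+o(h+|\eta|^2) \tag{2.1}
\end{equation}
as $(h,\eta)\to0$ with $h\ge0$. We say that $(p,q,\Theta)$ \emph{supports $v$
at $(t,x)$ with radius $\rho>0$} if (2.1) holds with no error term for
$0\le h\le\rho\wedge(T-t)$ and $|\eta|\le\rho$.
\end{definition}

If $(p,q,\Theta)\in\Dp v(t,x)$ and $\eps>0$, then $(p+\eps,q,\Theta+\eps I)$
supports $v$ at $(t,x)$ with some radius.

\begin{definition}
The function $v$ is a viscosity subsolution of (1.2) if $v(T,\cdot)\le\Phi$ and
\[
\partial_t\varphi+\inf_{u\in U}H(t,x,\varphi,D\varphi,D^2\varphi,u)\ge0
\quad\text{at }(t,x)
\]
whenever $t<T$, $\varphi\in C^{1,2}$, $\varphi(t,x)=v(t,x)$, and
$\varphi\ge v$ at all nearby points $(t',x')$ with $t'\ge t$. Reversing the
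inequalities for $v(T,\cdot)$, the equation and $\varphi$ defines a
supersolution. A viscosity solution is both.
\end{definition}

The regularity assumed in \cite{Z} is that, for some constants $C,C_0,m\ge0$,
\begin{equation}
\left\{
\begin{aligned}
&v(t+h,x)-v(t,x)\le C(1+|x|^m)h\quad(0<t<t+h<T,\ x\in\R^d),\\
&v(t,\cdot)-C_0|\cdot|^2\text{ is concave for every }t\in[0,T].
\end{aligned}
\right. \tag{2.2}
\end{equation}
By continuity the first line holds for $0\le t\le t+h\le T$.

\begin{lemma}\label{jets}
Let $(p,q,\Theta)\in\Dp v(t,x)$.

\textup{(a)} If $v$ is a viscosity subsolution, then
$p+H(t,x,v(t,x),q,\Theta,u)\ge0$ for all $u\in U$.

\textup{(b)} If $v$ satisfies \textup{(2.2)}, then $|q|\le K(x)$, and
$(K(x),q,K(x)I)$ supports $v$ at $(t,x)$ with radius $1$. Here $K$ is the
continuous function
\[
K(x)=2C_0+C\big(1+(1+|x|)^m\big)+2\max_{r\in[0,T],\,|\eta|\le1}|v(r,x+\eta)|.
\]
\end{lemma}

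\begin{proof}
(a) Use the paraboloid given by $(p+\eps,q,\Theta+\eps I)$ as a test function,
and let $\eps\to0$ with $u$ fixed.

(b) By (2.1), $q$ is a supergradient at $0$ of the concave function
$\eta\mapsto v(t,x+\eta)-C_0|\eta|^2$. Hence
$v(t,x+\eta)\le v(t,x)+\ip q\eta+C_0|\eta|^2$ for all $\eta$. If $q\ne0$, the
choice $\eta=-q/|q|$ bounds $|q|$. Adding the first line of (2.2) at the point
$x+\eta$ gives the second claim.
\end{proof}

\section{The Verification Theorem for Forward-Backward Controlled Systems}

We begin with two lemmas, one for each step of the classical argument. An
inequality between stochastic differentials means that, almost surely, its
integrated form holds on every subinterval.

\begin{lemma}[It\^o inequality]\label{ito}
Let $v\in C([0,T]\times\R^d)$ satisfy \textup{(2.2)}. Let
$\mathrm{d}X_t=b_t\dd t+\sigma_t\dd W_t$ be an It\^o process on $[s,T]$, with
$\int_s^T(|b_t|+|\sigma_t|^2)\dd t<\infty$ a.s. Let $(p,q,\Theta)$ be
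progressive, with $(p_t,q_t,\Theta_t)\in\Dp v(t,X_t)$ a.e., and put
\[
\ell_t=p_t+\tfrac12\tr(\sigma_t\sigma_t^*\Theta_t).
\]
If $\int_s^T\ell_t^+\dd t<\infty$ a.s., then almost surely, for all
$s\le t_1\le t_2\le T$,
\begin{equation}
v(t_2,X_{t_2})-v(t_1,X_{t_1})\le\int_{t_1}^{t_2}\ell_t\dd t
+\int_{t_1}^{t_2}\ip{q_t}{\mathrm{d}X_t}. \tag{3.1}
\end{equation}
In particular the paths of $\ell$ are integrable.
\end{lemma}

\begin{proof}
The last integral exists because $|q_t|\le K(X_t)$ a.e.

\emph{Step 1.} Suppose first that the paths of $(p,q,\Theta)$ are essentially
bounded, and that a.e.\ the triple supports $v$ at $(t,X_t)$ with a fixed
radius $\rho$. Consider the touching paraboloids and their moving average:
\begin{align*}
\varphi^t(r,x)&=v(t,X_t)+p_t(r-t)+\ip{q_t}{x-X_t}
+\tfrac12\ip{\Theta_t(x-X_t)}{x-X_t},\\
\Psi_h(r,x)&=\frac1h\int_{r-h}^r\varphi^t(r,x)\dd t,\qquad s+h\le r\le T.
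\end{align*}
The function $\Psi_h$ is a quadratic polynomial in $x$ whose coefficients are
adapted and absolutely continuous in $r$. So It\^o's formula holds for
$\Psi_h(r,X_r)$, by the product rule. For almost every $r$ and all $x$,
\[
\partial_r\Psi_h(r,x)=\frac{\varphi^r(r,x)-\varphi^{r-h}(r,x)}h+p^h_r,
\qquad\text{where }p^h_r=\frac1h\int_{r-h}^rp_t\dd t.
\]
Let $h\le\rho$ be so small, depending on $\omega$, that
$|X_r-X_{r-h}|\le\rho$ for all $r$. The newest paraboloid touches $v$ at
$(r,X_r)$, while the oldest still lies above $v$ there:
\[
\varphi^r(r,X_r)=v(r,X_r)\le\varphi^{r-h}(r,X_r)\quad\text{for almost every }r.
\]
Thus $\partial_r\Psi_h(r,X_r)\le p^h_r$. For $s<t_1<t_2\le T$ and all small
$h$, It\^o's formula gives
\begin{equation}
\Psi_h(r,X_r)\Big|_{r=t_1}^{r=t_2}\le
\int_{t_1}^{t_2}\Big[p^h_r+\tfrac12\tr(\sigma_r\sigma_r^*D^2\Psi_h)\Big]\dd r
+\int_{t_1}^{t_2}\ip{D\Psi_h}{\mathrm{d}X_r}, \tag{3.2}
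\end{equation}
where the derivatives at $(r,X_r)$ are
\[
D\Psi_h=\frac1h\int_{r-h}^r\big[q_t+\Theta_t(X_r-X_t)\big]\dd t,\qquad
D^2\Psi_h=\frac1h\int_{r-h}^r\Theta_t\dd t.
\]
Let $h\to0$. Then $\Psi_h(r,X_r)\to v(r,X_r)$ for every $r>s$. By Lebesgue's
differentiation theorem, $(p^h,D\Psi_h,D^2\Psi_h)\to(p,q,\Theta)$ for almost
every $r$, boundedly on each path. Hence the $\mathrm{d}r$ integrals converge
a.s. Also $\int_{t_1}^{t_2}|D\Psi_h-q_r|^2|\sigma_r|^2\dd r\to0$ a.s., so the
$\mathrm{d}W$ integrals converge in probability, and a.s.\ along a sequence.
Thus (3.2) yields (3.1) for fixed $t_1,t_2$, and then for all $t_1,t_2$ by
continuity.

\emph{Step 2.} In the general case fix $\eps>0$. Let $G_n$ be the set of
$(t,\omega)$ where $|p_t|+|\Theta_t|\le n$ and
$(p_t+\eps,q_t,\Theta_t+\eps I)$ supports $v$ at $(t,X_t)$ with radius $1/n$.
These sets increase to a set of full measure. They are progressive, since it
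suffices to test rational $(h,\eta)$. By Lemma \ref{jets}(b), Step 1 applies to
the triple that equals $(p+\eps,q,\Theta+\eps I)$ on $G_n$ and
$(K(X),q,K(X)I)$ elsewhere. Writing $\lambda=1+\frac12|\sigma|^2$, we obtain
(3.1) with $\ell$ replaced by
\[
\mathbf 1_{G_n}(\ell+\eps\lambda)+\mathbf 1_{G_n^c}K(X)\lambda.
\]
These processes tend to $\ell+\eps\lambda$ a.e. They are bounded above by
$\ell^++(\eps+K(X))\lambda$, which has integrable paths. Apply Fatou's lemma on
each path as $n\to\infty$, and then let $\eps\to0$.
\end{proof}

\begin{lemma}[Comparison]\label{comp}
Assume \textup{(A1)} and \textup{(A2)}, and let $(X,Y,Z)$ solve \textup{(1.1)}.
Let $\tau$ be a stopping time with values in $[s,T]$, and let $e\ge0$ be a
constant. Let $R$ be continuous and adapted, with $R_s$ deterministic and
$\sup_{[s,\tau]}|R|\in L^2(\Omega)$. Let $\zeta$ be progressive, with
$\int_s^\tau|\zeta_t|^2\dd t<\infty$ a.s. If, for one choice of sign,
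\[
\pm\big[\mathrm{d}R_t+f(t,X_t,R_t,\zeta_t,u_t)\dd t-\zeta_t\dd W_t\big]
\le e\dd t\quad\text{on }[s,\tau],
\]
then $\pm(Y_s-R_s)\le c\,(\|Y_\tau-R_\tau\|_2+e)$ with the same sign, where $c$
depends only on $L$ and $T$.
\end{lemma}

\begin{proof}
Put $\Delta=\pm(Y-R)$ and $\Lambda=\pm(Z-\zeta)$. Since $f$ is Lipschitz, there
are progressive $\alpha,\beta$, bounded by $L$, such that
\[
\mathrm{d}\Delta\ge-(\alpha\Delta+\ip\beta\Lambda+e)\dd t+\Lambda\dd W
\quad\text{on }[s,\tau].
\]
Let $\mathrm{d}\Gamma=\Gamma(\alpha\dd t+\beta\dd W)$ with $\Gamma_s=1$. Then
$\Gamma>0$, and $\|\sup\Gamma\|_2$ is bounded in terms of $L$ and $T$. By the
product rule, $\Gamma_t\Delta_t+e\int_s^t\Gamma_r\dd r$ is a local
submartingale on $[s,\tau]$. It is dominated by an integrable random variable,
so $\Delta_s\le\E[\Gamma_\tau\Delta_\tau+e\int_s^\tau\Gamma_r\dd r]$. The
Cauchy-Schwarz inequality finishes the proof.
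\end{proof}

We can now state and prove the main result.

\begin{theorem}[Verification Theorem]\label{main}
Assume \textup{(A1)} and \textup{(A2)}. Let $v\in C([0,T]\times\R^d)$ be a
viscosity solution of \textup{(1.2)} satisfying \textup{(2.2)}, and let
$(s,y)\in[0,T]\times\R^d$.

\textup{(i)} For every $u\in\Uad(s,T)$ we have $v(s,y)\le J(s,y;u)$.

\textup{(ii)} Let $\bar u\in\Uad(s,T)$ have state $\bar X$. Suppose that a
measurable adapted process $(\bar p,\bar q,\bar\Theta)$ satisfies
$(\bar p_t,\bar q_t,\bar\Theta_t)\in\Dp v(t,\bar X_t)$ a.e.\ and
\begin{equation}
\E\int_s^T\Big[\bar p_t+
H\big(t,\bar X_t,v(t,\bar X_t),\bar q_t,\bar\Theta_t,\bar u_t\big)\Big]\dd t
\le0. \tag{3.3}
\end{equation}
Then $\bar u$ is optimal, and $J(s,y;\bar u)=v(s,y)$.
\end{theorem}

\begin{proof}
We may assume $s<T$. By (2.2),
\[
\Phi(x)-CT(1+|x|^m)\le v(t,x)\le v(0,x)+CT(1+|x|^m),
\]
and $v(0,\cdot)$ lies below a quadratic function. So $v$ has polynomial growth.
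By (1.3), for every control,
\begin{equation}
\sup_t|v(t,X_t)|\in L^2(\Omega). \tag{3.4}
\end{equation}

\medskip
\noindent\emph{Proof of \textup{(ii)}, given \textup{(i)}.}
After a change on a null set, the triple is progressive. The integrand in (3.3)
is nonnegative by Lemma \ref{jets}(a), so it vanishes a.e. With
$R_t=v(t,\bar X_t)$ and $\zeta_t=\sigma^*(t,\bar X_t,\bar u_t)\bar q_t$, this
says that the process $\ell$ of Lemma \ref{ito} is
\[
\ell_t=-\ip{\bar q_t}{b(t,\bar X_t,\bar u_t)}
-f(t,\bar X_t,R_t,\zeta_t,\bar u_t).
\]
Its paths are integrable, because $|\bar q_t|\le K(\bar X_t)$. Lemma \ref{ito}
gives
\[
\mathrm{d}R_t\le-f(t,\bar X_t,R_t,\zeta_t,\bar u_t)\dd t+\zeta_t\dd W_t.
\]
Since $R_T=\Phi(\bar X_T)$, Lemma \ref{comp} with $\tau=T$ and $e=0$ gives
$J(s,y;\bar u)\le v(s,y)$. Together with (i), this proves (ii).

\medskip
\noindent\emph{Proof of \textup{(i)}.}
We need the opposite It\^o inequality, so we approximate $v$ by a semiconvex
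function $w$ and apply Lemma \ref{ito} to $-w$. By Remark \ref{standard} we may
assume that $u$ takes values in a compact set $U_0\subset U$. Fix $n>|y|$ with
$s<T-1/n$, and set
\[
\tau=\inf\{t\ge s:|X_t|\ge n\}\wedge(T-1/n),\qquad
Q=[0,T]\times\{|x|\le n+2\}.
\]

\emph{Step 1: the sup-convolution.} For $0<\delta\le\eps\le1$ and
$(t,x)\in\R^{1+d}$, let
\[
w(t,x)=\max_{(t',x')\in Q}\Big\{v(t',x')-\frac{|x'-x|^2}{2\eps}
-\frac{|t'-t|^2}{2\delta}\Big\}.
\]
The function $w+|x|^2/(2\eps)+t^2/(2\delta)$ is convex, being a maximum of
affine functions, and $w$ is $(T/\delta)$-Lipschitz in $t\in[0,T]$. Hence $-w$
satisfies (2.2). Alexandrov's theorem \cite[Theorem A.2]{CIL} states that a
finite convex function on a Euclidean space has a second order Taylor expansion
almost everywhere. So $w$ has one outside a Borel null set $N\subset\R^{1+d}$.
Off $N$ write $(p,q,\Theta)=(\partial_tw,Dw,D^2w)$. These are Borel functions,
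and $p\ge-T/\delta$ and $\Theta\ge-I/\eps$ for $0\le t\le T$.

Let $s\le t\le T-1/n$ and $|x|\le n+1$, and let $(t',x')$ be a maximizer. Since
$w(t,x)\ge v(t,x)$,
\[
\frac{|x'-x|^2}{2\eps}+\frac{|t'-t|^2}{2\delta}\le v(t',x')-v(t,x).
\]
The right side is bounded, so $|x'-x|=O(\sqrt\eps)$ and
$|t'-t|=O(\sqrt\delta)$. By uniform continuity of $v$ on $Q$, the right side
then tends to $0$ with $\eps$. Therefore
\begin{equation}
|x'-x|=o(\sqrt\eps),\qquad w(t,x)=v(t,x)+o(1)=v(t',x')+o(1), \tag{3.5}
\end{equation}
uniformly in $t$, $x$ and $\delta$. For small $\eps$ we have $t'<T$ and
$|x'|<n+2$. Now choose $\delta=\delta(\eps)$ so small that replacing $t$ by
$t'$ changes $b,\sigma,f$ by at most $\eps$ whenever the control lies in $U_0$
and the other arguments have norm at most $1/\eps$.

\emph{Step 2: $w$ is almost a subsolution.} We claim that there are constants
$e_\eps\ge0$, tending to $0$ with $\eps$, such that
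\begin{equation}
p+H(t,\hat x,w(t,x),q,\Theta,u)\ge-e_\eps \tag{3.6}
\end{equation}
for all $(t,x)\notin N$ in the above range, all $|\hat x-x|\le\eps$ and all
$u\in U_0$. Here $(p,q,\Theta)$ is evaluated at $(t,x)$.

The paraboloid indexed by $(t',x')$ touches $w$ from below at $(t,x)$, so
$q=(x'-x)/\eps$. For small $h\ge0$ and small $\xi,\eta\in\R^d$, the definition
of $w(t+h,x+\xi)$ gives
\begin{align*}
&v(t'+h,x'+\eta)-v(t',x')\\
&\qquad\le w(t+h,x+\xi)-w(t,x)+\ip q{\eta-\xi}+\frac{|\eta-\xi|^2}{2\eps}\\
&\qquad\le ph+\ip q\eta
+\Big[\tfrac12\ip{\Theta\xi}\xi+\frac{|\eta-\xi|^2}\eps\Big]+o(h+|\xi|^2).
\end{align*}
Since $\Theta\ge-I/\eps$, the bracket is a strictly convex quadratic function
of $\xi$. Its minimizer is linear in $\eta$, and its minimum is a quadratic
form $\frac12\ip{\Theta'\eta}\eta$. Taking this $\xi$ shows that
$(p,q,\Theta')\in\Dp v(t',x')$. By Lemma \ref{jets}(a),
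\begin{equation}
p+H(t',x',v(t',x'),q,\Theta',u)\ge0. \tag{3.7}
\end{equation}
Write $b',\sigma'$ for the coefficients at $(t',x',u)$ and
$\hat b,\hat\sigma$ for those at $(t,\hat x,u)$. The bracket is at least its
minimum when $\eta$ and $\xi$ are corresponding columns of $\sigma'$ and
$\hat\sigma$. Summing over the columns,
\[
\tfrac12\tr\big(\sigma'(\sigma')^*\Theta'\big)\le
\tfrac12\tr(\hat\sigma\hat\sigma^*\Theta)+\frac{|\sigma'-\hat\sigma|^2}\eps.
\]
So the left side of (3.7) exceeds that of (3.6) by at most
\[
\frac{|\sigma'-\hat\sigma|^2}\eps+|q||b'-\hat b|+\eps
+L\big(|x'-\hat x|+|v(t',x')-w(t,x)|+|q||\sigma'-\hat\sigma|\big).
\]
By (3.5) and the choice of $\delta$, we have $|q|=o(1/\sqrt\eps)$ and
$|b'-\hat b|+|\sigma'-\hat\sigma|=o(\sqrt\eps)$. The bound thus tends to $0$
uniformly, which proves (3.6).

\emph{Step 3: shifting the trajectory off $N$.} By Fubini's theorem,
\[
\int_{\R^d}\E\int_s^T\mathbf 1_N(t,X_t+a)\dd t\dd a=0.
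\]
Hence there is a vector $a$ with $|a|\le\eps$ and $(t,X_t+a)\notin N$ a.e.
Evaluate $(p,q,\Theta)$ at $(t,X_t+a)$, and put $R_t=w(t,X_t+a)$ and
$\zeta_t=\sigma^*(t,X_t,u_t)q_t$. Lemma \ref{ito} applies to $-w$, the process
$X+a$ and the triple $-(p,q,\Theta)$, because $p$ and $\Theta$ are bounded
below. Combined with (3.6) for $\hat x=X_t$, it gives
\[
\mathrm{d}R_t\ge-\big[f(t,X_t,R_t,\zeta_t,u_t)+e_\eps\big]\dd t+\zeta_t\dd W_t
\quad\text{on }[s,\tau].
\]
As $R$ is bounded on $[s,\tau]$, Lemma \ref{comp} yields
$R_s-Y_s\le c(\|R_\tau-Y_\tau\|_2+e_\eps)$. Letting $\eps\to0$ and using (3.5),
\[
v(s,y)-J(s,y;u)\le c\,\|v(\tau,X_\tau)-Y_\tau\|_2.
\]
Finally let $n\to\infty$. Then $\tau\to T$, and $v(T,X_T)=Y_T$. The right side
tends to $0$ by (1.3), (3.4) and dominated convergence. This proves (i).
\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 11]{Z}. That statement also requires
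$s>0$, a square integrable triple, and a $C^{1,2}$ test function
$\varphi\ge v$ whose derivatives along $\bar X$ are the triple. It writes
$\varphi(t,\bar X_t)$ for $v(t,\bar X_t)$ in (3.3) and, by a misprint, $\bar p$
for $\bar q$ inside $H$.

The equality $\varphi(t,\bar X_t)=v(t,\bar X_t)$ is understood there, and is
used in \cite[(3.7)]{Z}. It cannot be omitted. For $b=\sigma=\Phi=v=0$,
$U=[0,1]$ and $f(t,x,r,z,u)=u-r$, the function $\varphi\equiv1$ would certify
$\bar u\equiv1$, whose cost $1-e^{s-T}$ is not minimal for $s<T$.
\end{remark}

\begin{remark}
For unbounded $U$ one may prefer a different convention from that of \cite{Z}:
drop (A2) and admit only the controls with $\E\int_s^T|u_t|^2\dd t<\infty$.
The proof of (i) is unchanged, since bounded controls are dense and $J$ is
continuous in $L^2$. The proof of (ii) is unchanged provided (3.4) holds for
$\bar X$. This is so if $\bar u$ is bounded, or if $v$ has the linear growth
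asserted in \cite[Lemma 7]{Z}. Under this other convention we do not claim (ii)
without (3.4).
\end{remark}

\section{Optimal Feedback Controls}

Theorem \ref{main} asks for no test function and no square integrability of the
triple, so it applies directly to measurable selections. We consider only
strong solutions of the closed-loop equation, and not the weak formulation
discussed in \cite[Section 4]{Z}.

\begin{definition}
A Borel map $\mathbf u:[0,T]\times\R^d\to U$ is a \emph{strongly admissible
feedback} if, for every $(s,y)$, the equation
\[
\mathrm{d}X_t=b(t,X_t,\mathbf u(t,X_t))\dd t
+\sigma(t,X_t,\mathbf u(t,X_t))\dd W_t,\qquad X_s=y,
\]
has an $(\mathcal F^s_t)$-adapted solution.
\end{definition}

\begin{theorem}
Assume \textup{(A1)} and \textup{(A2)}, and let $v$ be a continuous viscosity
solution of \textup{(1.2)} satisfying \textup{(2.2)}. Let $\mathbf u$ be a
strongly admissible feedback. Suppose that Borel functions $p,q,\Theta$
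satisfy, at every $(t,x)\in[0,T)\times\R^d$,
\[
(p,q,\Theta)\in\Dp v(t,x),\qquad p+H(t,x,v,q,\Theta,\mathbf u)=0.
\]
Then $v=V$, and $\mathbf u(t,X_t)$ is an optimal control for every $(s,y)$.
\end{theorem}

\begin{proof}
The control $\mathbf u(t,X_t)$ is predictable, and the triple
$(p,q,\Theta)(t,X_t)$ satisfies the hypotheses of Theorem \ref{main}(ii).
\end{proof}

\end{document}
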